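\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Many Moments Does a Distributionally Robust Seller Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller receives $n$ independent offers in $[0,L]$ for a single item and must accept or reject each on arrival. Kleer and van Leeuwaarden found the maximin stopping rule under partial distributional knowledge, worked it out for mean and dispersion information, and suggested adding higher moments. We determine how much these can help in the worst case. If the first $k$ moments of every offer are known, then the largest possible gap between the payoff of a seller who knows the distributions and the maximin payoff is $(1+o(1))L\,\Gamma((\ln n)/k)$ as $n\to\infty$, uniformly in $k$. The function $\Gamma$ is defined by an explicit elliptic integral, and for $k/\ln n\to\infty$ the gap is asymptotic to $L\ln n/(\pi k)$. Identically distributed offers attain the gap asymptotically, and on these offers the maximin threshold rule really loses that much. If nature may choose different distributions with common moments, no randomized rule reduces the worst-case loss by more than a factor $e+o(1)$. In contrast, $k$ well-chosen statistics give a gap of at most $L/(k+1)$ for every $n$.
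\end{abstract}

\section{Introduction}

A seller who knows only a few statistics of future offers has to guard against every distribution that fits them, and this caution is costly. Suppose that all offers lie in $[0,L]$ and have mean $\mu$ and variance $\sigma^2$. However many offers arrive, the seller cannot guarantee more than $\mu+\sigma^2/\mu$ \cite{BH,KvL}, whereas a seller who knows the true distribution may earn almost $L$. Kleer and van Leeuwaarden \cite{KvL} point out that their robust stopping theory also accommodates higher moments, and leave this direction open. A distribution on a bounded interval is determined by its moments, so one expects the cost of caution to vanish as moments are added. We ask how fast it vanishes, and how this depends on the number of offers.

The model is as follows. Mutually independent offers $X_i\sim\Prob_i$ in $[0,L]$ arrive in the order $1,\dots,n$. A stopping rule $\tau$ may use past offers and randomization, and earns the accepted offer $X_\tau$, or zero if it accepts none. An \emph{informed} seller, who knows the distributions, earns $V(\Prob_1,\dots,\Prob_n)=V(0)$, where
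\begin{equation}\label{eq:V}
V(n)=0,\qquad V(i)=\E_{\Prob_{i+1}}[\max\{V(i+1),X\}].
\end{equation}
A \emph{robust} seller knows only that $\Prob_i$ lies in an ambiguity set $\mathcal P_i$, and can guarantee
\[
r^*(\mathcal P_1,\dots,\mathcal P_n)=\sup_\tau\ \inf_{\Q_1\in\mathcal P_1,\dots,\Q_n\in\mathcal P_n}\E_{\Q_1,\dots,\Q_n}[X_\tau].
\]
Define the robust thresholds by
\begin{equation}\label{eq:T}
T(n)=0,\qquad T(i)=\inf_{\Q\in\mathcal P_{i+1}}\E_{\Q}[\max\{T(i+1),X\}].
\end{equation}
Theorem 1.1 of \cite{KvL} states that $r^*=T(0)$, and that this payoff is guaranteed by the rule $\tau^*$ that accepts the first offer with $X_i\ge T(i)$.

Let $\M_k(\Prob)$ be the set of distributions on $[0,L]$ with the same first $k$ moments as $\Prob$. For $k=2$ this is the set $\mathcal P(\mu,\sigma^2,L)$ of \cite{BH,KvL}. The most that $k$ moments can leave unclaimed is
\begin{equation}\label{eq:G}
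G(n,k)=\sup_{\Prob_1,\dots,\Prob_n}\Big[V(\Prob_1,\dots,\Prob_n)-r^*\big(\M_k(\Prob_1),\dots,\M_k(\Prob_n)\big)\Big].
\end{equation}
To state our main result, define for $0<t<u<1$ and $c>0$
\begin{equation}\label{eq:Gamma}
\begin{split}
I(t,u)&=\int_t^u\sqrt{\frac{u-x}{x(1-x)(x-t)}}\dd x,\\
\Gamma(c)&=\sup\{u-t:\ 0<t<u<1,\ I(t,u)\le c\}.
\end{split}
\end{equation}
The function $\Gamma$ satisfies
\begin{equation}\label{eq:sandwich}
\frac{c}{\sqrt{\pi^2+c^2}}\le\Gamma(c)\le\min\Big\{1,\frac c\pi\Big\}.
\end{equation}

\begin{theorem}[The gap left by $k$ moments]\label{thm:main}
As $n\to\infty$, uniformly over all integers $k\ge1$,
\[
G(n,k)=(1+o(1))\,L\,\Gamma\Big(\frac{\ln n}{k}\Big).
\]
The same holds if the supremum in \eqref{eq:G} is restricted to $\Prob_1=\dots=\Prob_n$. In particular, if $n\to\infty$ and $k/\ln n\to\infty$, then
\[
G(n,k)=(1+o(1))\,\frac{L\ln n}{\pi k}.
\]
\end{theorem}

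Thus $o(\ln n)$ moments leave a worst-case gap of $(1-o(1))L$, just as the mean alone does. For fixed $\epsilon\in(0,1)$ and $n\to\infty$, the least $k$ with $G(n,k)\le\epsilon L$ lies between
\[
\big(\sqrt{1-\epsilon^2}-o(1)\big)\frac{\ln n}{\pi\epsilon}
\qquad\text{and}\qquad
(1+o(1))\frac{\ln n}{\pi\epsilon}.
\]

\subsection{What the seller cannot avoid}

One might suspect that the gap arises because nature can change the distribution at every step, or because $r^*$ understates what the seller actually earns. The next theorem shows that neither is the cause. It also limits what can be gained by abandoning the maximin rule.

\begin{theorem}[Hard ambiguity sets]\label{thm:lower}
For every $\epsilon>0$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and $k\ge1$. Put $D=L\,\Gamma((\ln n)/k)$. There are distributions $\Prob$ and $\Q$ on $[0,L]$ with the same first $k$ moments such that, with $\M=\M_k(\Prob)$ as the ambiguity set of every offer:
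\begin{enumerate}[(i)]
\item The informed seller under $\Prob$ beats even a prophet under $\Q$:
\[
V(\Prob,\dots,\Prob)\ge\E_{\Q,\dots,\Q}\big[\max_i X_i\big]+(1-\epsilon)D.
\]
\item The maximin threshold rule satisfies
\[
\E_{\Prob,\dots,\Prob}[X_{\tau^*}]\le V(\Prob,\dots,\Prob)-(1-\epsilon)D.
\]
\item For every randomized stopping rule $\tau$ there are $\Prob_1,\dots,\Prob_n\in\M$, not necessarily identical, with
\[
\E_{\Prob_1,\dots,\Prob_n}[X_\tau]\le V(\Prob_1,\dots,\Prob_n)-(1/e-\epsilon)D.
\]
\end{enumerate}
\end{theorem}

Call $V-\E[X_\tau]$ the \emph{regret} of $\tau$. Since $\tau^*$ always earns at least $r^*$, its regret is at most $G(n,k)$. The two theorems therefore show that its worst-case regret is $(1+o(1))D$, and that no rule improves on this by more than a factor $e+o(1)$. We do not determine the best constant between $1/e$ and $1$ for general rules.

The factor $\ln n$ comes from the choice of statistics, as the following elementary benchmark shows. For bounded Borel functions $g=(g_1,\dots,g_k)$ on $[0,L]$, define $G_g(n)$ as in \eqref{eq:G}, but for a seller who knows $\E[g_j(X_i)]$ instead of $\E[X_i^j]$.

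\begin{proposition}[The best $k$ statistics]\label{prop:best}
For every fixed $g$ we have $\liminf_{n\to\infty}G_g(n)\ge L/(k+1)$. For $g_j(x)=\max\{x-jL/(k+1),0\}$ we have $G_g(n)\le L/(k+1)$ for all $n$.
\end{proposition}

Here is the idea behind the theorems, for $L=1$. Nature wants to remove an atom of mass somewhat above $1/n$ from a window $(t,u)$, and to restore the moments by changing the distribution outside the window. Below $t$ it can afford changes of order $1$, because the seller does not want those offers anyway. Above $u$ it can afford only changes of order $1/n$. By duality, the obstacle is a polynomial of degree $k$ that has size $1/n$ on $[0,t]$, has size at most $1$ on $[u,1]$, and has already reached size $1$ inside the window. Such polynomials appear when $kI(t,u)$ passes $\ln n$, and they then give dual certificates for the recursion \eqref{eq:T}.

\subsection{Related work and further discussion}

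Decision making under moment ambiguity goes back to Scarf \cite{Scarf}. The closest papers on the stopping problem are those of Boshuizen and Hill \cite{BH} and Kleer and van Leeuwaarden \cite{KvL}, whose explicit solutions use at most two statistics and the support.

Correa et al.~\cite{CCLVZ} show that a seller who knows all moments can guarantee only a $\Theta(1/\log n)$ fraction of the prophet's payoff. Cristi, Russo and Zhang \cite{CRZ} extend such impossibility results to other benchmarks and decision problems. Distinct distributions that share all moments must have unbounded support, so these results do not address the rate of convergence on $[0,L]$. Our proof of Theorem \ref{thm:lower}(iii) arranges moment-matched distributions in blocks, as they do. Its final averaging step is the equal-revenue argument behind the constant $1/e$ in Hill and Kertz \cite{HK} and Bergemann and Schlag \cite{BS}.

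On $[0,L]$, Kong and Valiant \cite{KV} show that $k$ moments determine a distribution up to Wasserstein distance of order $L/k$, and no better. Propagating this error through $n$ steps, in the manner of D\"utting and Kesselheim \cite{DK}, gives $G(n,k)=O(nL/k)$. We are not aware of an earlier determination of the dependence on $n$.

Closest in method is the work of Megow, Stein and Verschae \cite{MSV} on robust binary search. They also obtain small signed corrections from duality and a polynomial inequality, combine these into many distributions with common moments, and separate moments from other linear statistics. Their peaks have mass close to one and their corrections are measured in total variation. Our atoms are rare, and the two sides of the window carry weights that differ by a factor $n$.

Sharp polynomial approximations of steps and peaks are classical \cite{EY,IT}, as is the use of weighted potentials to bound polynomials \cite{ST}. We adapt these methods to an error that is exponentially small on one side of the step only, which is what produces $\Gamma$ and the constant $1/\pi$. The kernel in Section \ref{sec:large} comes from the integral representation of the regular Coulomb wave function \cite[\S33.7]{DLMF}.

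Our hard distributions depend on $n$ and $k$. For a particular distribution, far fewer moments may suffice.

\subsection{Technical preliminaries}

All payoffs scale with $L$, so from now on $L=1$. We write $x^+=\max\{x,0\}$, let $\Delta_v$ be the point mass at $v$, and let $|\nu|$ be the variation measure of a signed measure $\nu$. Polynomials have real coefficients. The next two lemmas are proved in the appendices.

\begin{lemma}\label{lem:Gamma}
We have $I(t,u)\ge\pi(u-t)$. The function $\Gamma$ is nondecreasing and continuous, and satisfies \eqref{eq:sandwich}.
\end{lemma}

\begin{lemma}\label{lem:potential}
Let $0<t<u<1$ and $S=[0,t]\cup[u,1]$.
\begin{enumerate}[(a)]
\item There is an analytic function $R$ on $\mathbb C\setminus S$ with positive real part such that $R(z)\to1$ as $z\to\infty$ and
\[
R(z)^2=\frac{(z-t)(z-u)}{z(z-1)}.
\]
\item There are a probability density $\rho$ on $S$ and a constant $C_0$ such that
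\[
U(z)=\int_S\ln|z-y|\,\rho(y)\dd y-C_0
\]
is continuous on $\mathbb C$, harmonic off $S$, equal to $0$ on $[0,t]$ and equal to $I(t,u)$ on $[u,1]$. For $t\le v\le u$,
\begin{equation}\label{eq:U}
U(v)=\int_t^v\sqrt{\frac{u-x}{x(1-x)(x-t)}}\dd x.
\end{equation}
\end{enumerate}
\end{lemma}

We also use Bernstein's approximation theorem \cite[Theorem 8.2]{Tref}, rescaled to $[0,1]$. Let $\lambda>0$. Suppose that $g$ is real on $[0,1]$, and analytic with $|g|\le A$ inside the ellipse with foci $0,1$ and semi-minor axis $\frac12\sinh\lambda$. Then for every integer $d\ge0$ there is a polynomial $K$ of degree at most $d$ with
\begin{equation}\label{eq:bernstein}
\max_{[0,1]}|g-K|\le\frac{2Ae^{-\lambda d}}{e^\lambda-1}.
\end{equation}

\subsection{Outline}

Section \ref{sec:lower} constructs the hard distributions and proves Theorem \ref{thm:lower}. Section \ref{sec:upper} gives the matching upper bound, and proves Theorem \ref{thm:main} and Proposition \ref{prop:best}.

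\section{A window hidden from the moments}\label{sec:lower}

We first replace a point mass inside a window by a signed measure outside it. We then turn these signed measures into probability distributions and compute the seller's payoffs. Because $k$ may be arbitrarily large compared with $n$, every error has to be small relative to the width of the window.

\subsection{Moving an atom out of the window}

Fix $0<t<u<1$ and write $\delta=u-t$ and $I=I(t,u)$. Let $S$, $R$ and $U$ be as in Lemma \ref{lem:potential}. Define a positive continuous weight on $S$ by
\[
w(x)=\begin{cases}|2x-t-u|/n,&x\in[0,t],\\ |2x-t-u|,&x\in[u,1].\end{cases}
\]

\begin{lemma}\label{lem:signed}
Suppose that $kI\le\ln n$. For every $v\in(t,u)$ there is a finite signed measure $\nu$ on $S$ such that $\int q\dd\nu=q(v)$ for all polynomials $q$ of degree at most $k$, and
\[
\int w\dd|\nu|\le I\,e^{-k(I-U(v))}.
\]
\end{lemma}

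\begin{proof}
Let $q\ne0$ be a polynomial of degree at most $k$ with $|q|\le w$ on $S$. The function
\[
s(z)=\ln|q(z)|-k(U(z)-I)-\ln|\delta+R(z)|
\]
is subharmonic on $\mathbb C\setminus S$. It is bounded above near infinity, because $U(z)=\ln|z|+O(1)$ there, and so it extends subharmonically to that point.

Since $\operatorname{Re}R>0$, we have $|\delta+R|^2\ge\delta^2+|R|^2$. Using $x(1-x)\le1/4$, we obtain for $x\in S$
\[
\liminf_{z\to x}|\delta+R(z)|^2\ge\delta^2+4(x-t)(x-u)=(2x-t-u)^2.
\]
Hence $\limsup_{z\to x}s(z)$ is at most $kI-\ln n\le0$ for $x\in[0,t]$, and at most $0$ for $x\in[u,1]$. The maximum principle gives $s(v)\le0$, that is,
\[
|q(v)|\le(\delta+R(v))\,e^{-k(I-U(v))}.
\]
The ratio $(u-x)/(1-x)$ decreases in $x$, so \eqref{eq:U} gives
\[
I\ge U(v)\ge\sqrt{\frac{u-v}{v(1-v)}}\int_t^v\frac{\dd x}{\sqrt{x-t}}=2R(v).
\]
Also $\delta\le I/\pi$ by Lemma \ref{lem:Gamma}, and therefore $\delta+R(v)\le I$.

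Give $C(S)$ the norm $\max_S|f|/w$. We have shown that the functional $q\mapsto q(v)$, on the subspace of polynomials of degree at most $k$, has norm at most $Ie^{-k(I-U(v))}$. By the Hahn--Banach theorem it extends to $C(S)$ with the same norm. By the Riesz representation theorem, the extension is integration against a signed measure $\nu$, and its norm is $\int w\dd|\nu|$.
\end{proof}

\subsection{Distributions with common moments}

In the rest of this section, $J\ge3$ is a fixed integer and $n\to\infty$. All asymptotic statements are uniform in $k$.

\begin{proposition}\label{prop:window}
For all sufficiently large $n$ and all $k\ge1$, there are a window $0<t<u<1$ of width
\[
\delta=u-t\ge(1-o(1))\,\Gamma((\ln n)/k),
\]
a number $p$ with $np\to\infty$, and distributions $\Q_0,\dots,\Q_{J-1}$ on $[0,1]$ with the same first $k$ moments, such that:
\begin{enumerate}[(a)]
\item $\Q_0$ has no mass in $(t,u)$. For $j\ge1$, the only mass of $\Q_j$ in $(t,u)$ is an atom of size $p$ at $v_j=t+j\delta/J$.
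\item For $j=0,\dots,J-1$,
\[
\int_{[0,t]}(t-x)\dd\Q_j(x)+n\int_{[u,1]}(x-t)\dd\Q_j(x)=o(\delta).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We will match $\bar k=\max\{k,\lceil\sqrt{\ln n}\,\rceil\}$ moments. Put $c=(\ln n)/\bar k\le\sqrt{\ln n}$. Either $\bar k=k$, or $c\sim\sqrt{\ln n}$ and then $\Gamma(c)=1-o(1)$ by \eqref{eq:sandwich}. In both cases $\Gamma(c)\ge(1-o(1))\Gamma((\ln n)/k)$.

Choose a window with $I\le c$ and $\delta\ge(1-1/n)\Gamma(c)$, and put $B=2(\pi+\sqrt{\ln n})$. By \eqref{eq:sandwich} we have $\delta\ge c/B$, so
\[
I\le B\delta,\qquad \bar k\delta\ge(\ln n)/B.
\]
For $1\le j\le J-1$, formula \eqref{eq:U} gives
\[
I-U(v_j)\ge\int_{u-\delta/J}^u2\sqrt{\frac{u-x}{\delta}}\dd x\ge\delta J^{-3/2}.
\]
Lemma \ref{lem:signed}, applied with degree $\bar k$, thus provides signed measures $\nu_j$ on $S$ that agree with $\Delta_{v_j}$ in the moments of orders $0,\dots,\bar k$, and satisfy
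\[
\int w\dd|\nu_j|\le\beta^2\delta,\qquad\text{where }\beta=\Big(B\exp\big(-J^{-3/2}(\ln n)/B\big)\Big)^{1/2}.
\]
The number $\beta$ does not depend on $k$ and tends to zero.

Let $p=1/(\beta n)$ and $\Lambda=p\sum_{j=1}^{J-1}|\nu_j|$, so that $\int w\dd\Lambda\le J\beta\delta/n$. Since $w\ge\delta/n$ on $S$, we have $\Lambda(S)\le J\beta\le1$ for large $n$. Define
\[
\Q_0=\Lambda+(1-\Lambda(S))\Delta_t,\qquad \Q_j=\Q_0+p(\Delta_{v_j}-\nu_j).
\]
These measures are nonnegative because $\Lambda\ge p|\nu_j|$. They have total mass one and the same first $\bar k$ moments, and they satisfy (a).

On $S\setminus\{t\}$ we have $\Q_j\le2\Lambda$. Moreover, $t-x\le nw(x)$ on $[0,t]$ and $x-t\le w(x)$ on $[u,1]$. The expression in (b) is therefore at most $2n\int w\dd\Lambda\le2J\beta\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We begin with two estimates that hold whenever each offer is drawn independently from some mixture of $\Q_0,\dots,\Q_{J-1}$. First, offers above the window are negligible. By Proposition \ref{prop:window}(b),
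\begin{equation}\label{eq:W}
W=\sum_{i=1}^n(X_i-t)\mathbf 1\{X_i\ge u\}\qquad\text{satisfies}\qquad\E[W]=o(\delta),
\end{equation}
and every offer outside $(t,u)$ is at most $t+W$.

Second, consider the rule that accepts the first offer equal to $v_j$, and accepts the last offer if it gets that far. The last offer is at least $t-(t-X_n)^+$, and $\E[(t-X_n)^+]=o(\delta)$ by Proposition \ref{prop:window}(b). Hence
\begin{equation}\label{eq:informed}
V(\Prob_1,\dots,\Prob_n)\ge v_j-\delta\exp\Big(-\sum_{i<n}\Prob_i(\{v_j\})\Big)-o(\delta).
\end{equation}

\emph{Part (i).} Take
\[
\Q=\Q_0,\qquad\Prob=\Big(1-\frac1J\Big)\Q_1+\frac1J\,\Q_{J-1}.
\]
By \eqref{eq:W}, the expected maximum under $\Q$ is at most $t+o(\delta)$. Since $np/J\to\infty$, inequality \eqref{eq:informed} gives $V(\Prob,\dots,\Prob)\ge v_{J-1}-o(\delta)$. The difference is at least $(1-1/J-o(1))\delta$.

\emph{Part (ii).} Nature may use $\Q$ for every offer, and the thresholds \eqref{eq:T} are nonincreasing. So for large $n$ and all $i$,
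\[
T(i)\le T(0)=r^*\le t+o(\delta)<v_1.
\]
Thus $\tau^*$ stops no later than the first offer inside the window. Under $\Prob$, the probability that such an offer exists and equals $v_{J-1}$ is at most $1/J$. Outside this event, $X_{\tau^*}\le v_1+W$, and on it, $X_{\tau^*}\le u+W$. It follows that
\[
\E_{\Prob,\dots,\Prob}[X_{\tau^*}]\le v_1+\delta/J+o(\delta).
\]
The regret is therefore at least $(1-3/J-o(1))\delta$.

\emph{Part (iii).} Split the first $(J-1)\lfloor n/J\rfloor$ offers into $J-1$ consecutive blocks of equal size. In scenario $\ell\in\{1,\dots,J-1\}$, the offers in block $j\le\ell$ have distribution $\Q_j$, and all other offers have distribution $\Q_0$. By \eqref{eq:informed}, the informed seller earns at least $t+\ell\delta/J-o(\delta)$ in this scenario.

Fix a rule $\tau$, and let $a_j$ be the probability that it stops in block $j$ in scenario $J-1$. Then $\sum_ja_j\le1$. All scenarios $\ell\ge j$ agree up to the end of block $j$, so in each of them the rule stops in that block with probability $a_j$. By \eqref{eq:W}, the regret in scenario $\ell$ is at least
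\begin{equation}\label{eq:regret}
\frac\delta J\Big(\ell-\sum_{j\le\ell}ja_j\Big)-o(\delta),
\end{equation}
with an error term that does not depend on $\tau$.

Let $j_0=\lfloor J/e\rfloor$, and draw $\ell$ at random with $\Pr(\ell\ge j)=\min\{1,j_0/j\}$ for $1\le j\le J-1$. Then
\[
\E\Big[\sum_{j\le\ell}ja_j\Big]\le j_0,\qquad\E[\ell]=j_0+j_0\sum_{j=j_0+1}^{J-1}\frac1j.
\]
Averaging \eqref{eq:regret} shows that some scenario has regret at least
\[
\Big(\frac{j_0}J\sum_{j=j_0+1}^{J-1}\frac1j-o(1)\Big)\delta.
\]
The first term in parentheses tends to $1/e$ as $J\to\infty$.

Since $\delta\ge(1-o(1))D$, all three parts follow by choosing first $J$ and then $n_0$ large enough in terms of $\epsilon$. \qed

\section{Matching moment bounds}\label{sec:upper}

We now bound the robust thresholds from below by constructing dual solutions to the moment problems in \eqref{eq:T}. These solutions make two kinds of error. A vertical error accumulates over the $n$ steps, whereas a horizontal shift is paid only once.

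\subsection{Dual certificates}

Let $\delta,\eta,t\ge0$. A \emph{$(\delta,\eta)$-certificate at $t$} is a polynomial $q$ of degree at most $k$ such that
\begin{equation}\label{eq:certificate}
(x-t-\delta)^+\le q(x)\le(x-t)^++\eta\qquad\text{for all }x\in[0,1].
\end{equation}

\begin{lemma}\label{lem:compare}
If there is a $(\delta,\eta)$-certificate at every $t\in[0,1]$, then $G(n,k)\le\delta+n\eta$.
\end{lemma}

\begin{proof}
Fix $\Prob_1,\dots,\Prob_n$. We show by backward induction that $V(i)\le T(i)+\delta+(n-i)\eta$. This is clear for $i=n$. Suppose that it holds for $i+1$, and let $q$ be a certificate at $t=T(i+1)$. For every $\Q\in\M_k(\Prob_{i+1})$,
\[
\E_{\Prob_{i+1}}[(X-t-\delta)^+]\le\E_{\Prob_{i+1}}[q(X)]=\E_\Q[q(X)]\le\E_\Q[(X-t)^+]+\eta.
\]
Together with \eqref{eq:V} and the induction hypothesis, this gives
\begin{align*}
V(i)&\le\E_{\Prob_{i+1}}[\max\{t+\delta,X\}]+(n-i-1)\eta\\
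&\le\E_\Q[\max\{t,X\}]+\delta+(n-i)\eta.
\end{align*}
Taking the infimum over $\Q$ completes the induction.
\end{proof}

We obtain certificates by replacing the threshold $t$ with a random threshold.

\begin{lemma}\label{lem:smooth}
Let $k\ge2$, and let $Y$ be an integrable real random variable with $\E[Y]\le t+\delta$. Suppose that $Y$ has a density $g$ which, on $[0,1]$, is continuous and within $\zeta$ of a polynomial $K$ of degree at most $k-2$. Then there is a $(\delta,\eta)$-certificate at $t$ with $\eta=\E[(t-Y)^+]+\zeta$.
\end{lemma}

\begin{proof}
Let $H(x)=\E[(x-Y)^+]$. Jensen's inequality and subadditivity of the positive part give
\[
(x-t-\delta)^+\le H(x)\le(x-t)^++\E[(t-Y)^+].
\]
On $(0,1)$ we have $H''=g$. Let $q_0$ be the polynomial with $q_0''=K$, $q_0(0)=H(0)$ and $q_0'(0)=H'(0)$. Then $|q_0-H|\le\zeta/2$ on $[0,1]$, so $q=q_0+\zeta/2$ is the required certificate.
\end{proof}

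\subsection{Logarithmically many moments}

\begin{proposition}\label{prop:middle}
If $n\to\infty$ and $(\ln n)/k\to c\in(0,\infty)$, then $\limsup G(n,k)\le\Gamma(c)$.
\end{proposition}

\begin{proof}
Fix $\delta>\Gamma(c)$ and $\epsilon\in(0,1)$. We claim that at every fixed $t>0$ there is, for large $n$, a $(\delta+2\epsilon,\eta)$-certificate with $\eta=o(1/n)$.

If $t+\delta\ge1$, take $q=0$. Otherwise put $u=t+\delta$. By the definition of $\Gamma$ we have $I=I(t,u)>c$, so there is a $\gamma\in(0,1)$ with $(1-\gamma)I>c$. Let
\[
N=\lfloor(1-\gamma)(k-2)/2\rfloor,\qquad M=\lfloor\gamma(k-2)/2\rfloor.
\]
In the notation of Lemma \ref{lem:potential}, let $y_j\in S$ be a $(j/N)$-quantile of $\rho$, for $j=1,\dots,N$. The empirical distribution of these points converges weakly to $\rho$. Define
\[
U_N(x)=\frac1N\sum_{j=1}^N\ln|x-y_j|-C_0,\qquad K(x)=e^{2NU_N(x)}\big(1-(x-u)^2\big)^M.
\]
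Then $K$ is a polynomial of degree at most $k-2$, and it is nonnegative on $[0,1]$.

By weak convergence, $U_N\to U$ uniformly on compact subsets of $(t,u)$. Moreover,
\begin{equation}\label{eq:descent}
U_N\le U+o(1)\qquad\text{uniformly on }[0,1].
\end{equation}
To see this, replace $\ln|x-y|$ by the larger, jointly continuous function $\max\{\ln|x-y|,-A\}$. For fixed $A$, the truncated version of $U_N$ converges uniformly to the truncated version of $U$. As $A\to\infty$, the latter decreases to the continuous function $U$, uniformly by Dini's theorem.

Integrating $K$ over fixed compact subintervals of $(t,u)$ arbitrarily close to $u$ gives
\[
\int_0^1K(x)\dd x\ge e^{(1-\gamma)Ik-o(k)}.
\]
On the other hand, \eqref{eq:descent} gives
\[
K\le e^{o(k)}\ \text{ on }[0,t],\qquad K\le e^{(1-\gamma)Ik+o(k)}(1-\epsilon^2)^M\ \text{ on }[u+\epsilon,1].
\]
Let $Y$ have density proportional to $K$ on $[0,1]$. Then $\Pr(Y\ge u+\epsilon)\to0$, so $\E[Y]\le t+\delta+2\epsilon$ for large $n$. Also
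\[
\E[(t-Y)^+]\le\Pr(Y\le t)\le e^{-(1-\gamma)Ik+o(k)}=o(1/n).
\]
Lemma \ref{lem:smooth} with $\zeta=0$ proves the claim.

A $(\delta+2\epsilon,\eta)$-certificate at $t$ is also a $(\delta+3\epsilon,\eta)$-certificate at every point of $[t-\epsilon,t]$. It thus suffices to apply the claim at the finitely many points $\epsilon,2\epsilon,\dots,\lceil1/\epsilon\rceil\epsilon$. Lemma \ref{lem:compare} yields $G(n,k)\le\delta+3\epsilon+o(1)$. Now let $\epsilon\downarrow0$ and $\delta\downarrow\Gamma(c)$.
\end{proof}

\subsection{More than logarithmically many moments}\label{sec:large}

When $k/\ln n\to\infty$, the factors $e^{o(k)}$ above are too crude. We use an explicit random threshold instead.

\begin{lemma}\label{lem:kernel}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For every $a\ge1$ there is an integrable random variable $Z$ whose characteristic function vanishes outside $[-2,2]$, and which satisfies
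\[
\E[Z]\le2(1+\epsilon)a,\qquad\E[(-Z)^+]\le Ca^4e^{-2\pi(1-\epsilon)a}.
\]
\end{lemma}

\begin{proof}
Fix an integer $m\ge\max\{3,1/\epsilon\}$. Using principal branches, define
\[
\phi(s)=(1-s)^{m+\mathrm ia}(1+s)^{m-\mathrm ia},\qquad f(y)=\int_{-1}^1e^{\mathrm iys}\phi(s)\dd s.
\]
Both $\phi$ and $\phi'$ vanish at $\pm1$, so integration by parts gives
\begin{equation}\label{eq:parts}
yf(y)=\int_{-1}^1e^{\mathrm iys}\,\mathrm i\phi'(s)\dd s,\qquad(1+y^2)f(y)=\int_{-1}^1e^{\mathrm iys}(\phi-\phi'')(s)\dd s.
\end{equation}
Write $b_j=\int_{-1}^1(1-s^2)^j\dd s$, so that $b_{j-1}/b_j=1+1/(2j)$. By Plancherel's theorem, $|f|^2/(2\pi b_{2m})$ is a probability density on $\mathbb R$. Let $Z$ have this density. It is integrable because $f(y)=O(y^{-2})$. Its characteristic function is a multiple of the autocorrelation of $\phi\mathbf 1_{[-1,1]}$, and so vanishes outside $[-2,2]$.

We have $\mathrm i\phi'/\phi=(2a-2\mathrm ims)/(1-s^2)$, and $|\phi|^2=(1-s^2)^{2m}$ on $(-1,1)$. Plancherel's theorem and the first identity in \eqref{eq:parts} therefore give
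\[
\E[Z]=\frac1{b_{2m}}\int_{-1}^1\mathrm i\phi'\,\overline\phi\dd s=2a\,\frac{b_{2m-1}}{b_{2m}}=2a\Big(1+\frac1{4m}\Big).
\]

It remains to bound the left tail. For $s$ in the lower half-plane,
\[
|\phi(s)|=|1-s^2|^me^{-a\alpha(s)},\qquad\alpha(s)=\arg(1-s)-\arg(1+s).
\]
Here $\alpha(s)$ is the sum of the angles at $-1$ and $1$ in the triangle with vertices $-1$, $1$ and $s$. The level set $\alpha(s)=(1-\epsilon)\pi$ is thus a circular arc from $-1$ to $1$, whose finite length depends only on $\epsilon$. Differentiating the formula for $\phi$ twice shows that on this arc
\[
|\phi-\phi''|\le C_1a^2e^{-\pi(1-\epsilon)a},
\]
where $C_1$ depends only on $\epsilon$. The function $\phi-\phi''$ is analytic between $[-1,1]$ and the arc, and continuous up to the boundary. By Cauchy's theorem we may move the second integral in \eqref{eq:parts} onto the arc. For $y\le0$ we have $|e^{\mathrm iys}|\le1$ there, and hence
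\[
|f(y)|\le\frac{C_2a^2e^{-\pi(1-\epsilon)a}}{1+y^2},
\]
where $C_2$ depends only on $\epsilon$. Integrating $|y|\,|f(y)|^2/(2\pi b_{2m})$ over $y\le0$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:large}
If $n\to\infty$ and $k/\ln n\to\infty$, then $G(n,k)\le(1+o(1))(\ln n)/(\pi k)$.
\end{proposition}

\begin{proof}
Fix $\epsilon\in(0,1)$ and put
\[
a=\frac{(1+\epsilon)\ln n}{2\pi(1-\epsilon)},\qquad h=\frac{1+\epsilon}k,\qquad\delta=\frac{(1+\epsilon)^3}{1-\epsilon}\cdot\frac{\ln n}{\pi k}.
\]
For $t\in[0,1]$, let $Y=t+hZ$ with $Z$ as in Lemma \ref{lem:kernel}. Then $\E[Y]\le t+\delta$ and
\[
n\,\E[(t-Y)^+]\le Cha^4n^{-\epsilon}=o(1/k).
\]
The characteristic function of $Y$ has modulus at most one and vanishes outside $[-2/h,2/h]$. By Fourier inversion, the density $g$ of $Y$ extends to an entire function with
\[
|g(z)|\le\frac2{\pi h}\,e^{2|\operatorname{Im}z|/h}.
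\]
Choose $\lambda>0$ so small that $\kappa=\lambda-(\sinh\lambda)/(1+\epsilon)$ is positive. Apply \eqref{eq:bernstein} with $d=k-2$ and $A=k\exp\big(k(\sinh\lambda)/(1+\epsilon)\big)$. It shows that on $[0,1]$, the density $g$ is within $\zeta=O(ke^{-\kappa k})$ of a polynomial of degree at most $k-2$. Since $\ln n=o(k)$, we have $n\zeta=o(1/k)$.

None of these bounds depends on $t$. Lemmas \ref{lem:smooth} and \ref{lem:compare} give $G(n,k)\le\delta+o(1/k)$, and letting $\epsilon\downarrow0$ proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $\Prob$, $\Q$ and $\M$ from Theorem \ref{thm:lower}. Since $\Q\in\M$, the robust payoff $r^*(\M,\dots,\M)$ is at most $\E_{\Q,\dots,\Q}[\max_iX_i]$. Part (i) of that theorem therefore gives the lower bound, uniformly in $k$ and with identical distributions.

Suppose that the upper bound does not hold uniformly in $k$. Then there are an $\epsilon>0$ and a sequence of pairs $(n,k)$ with $n\to\infty$ along which
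\[
G(n,k)>(1+\epsilon)\,\Gamma((\ln n)/k).
\]
Pass to a subsequence on which $(\ln n)/k\to c\in[0,\infty]$. If $c=0$, this contradicts Proposition \ref{prop:large} and \eqref{eq:sandwich}. If $0<c<\infty$, it contradicts Proposition \ref{prop:middle}, because $\Gamma$ is positive and continuous. If $c=\infty$, then $\Gamma((\ln n)/k)\to1$ by \eqref{eq:sandwich}, which contradicts $G(n,k)\le1$. The final assertion of the theorem also follows from \eqref{eq:sandwich}. \qed

\subsection{Proof of Proposition \ref{prop:best}}

Consider the $k+2$ points $x_j=j/(k+1)$, for $j=0,\dots,k+1$. The vectors $(1,g_1(x_j),\dots,g_k(x_j))$ lie in $\mathbb R^{k+1}$ and are thus linearly dependent. Normalizing the positive and negative parts of a dependence gives distributions $\Prob$ and $\Q$ with the same statistics, supported on disjoint subsets of these points. Label them so that $\Prob$ has the larger top point, say $b$. Then $r^*\le b-1/(k+1)$, while $V(\Prob,\dots,\Prob)\to b$ as $n\to\infty$. This proves the first claim.

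For the second claim, note that the proof of Lemma \ref{lem:compare} uses only \eqref{eq:certificate} and the fact that $\E[q(X)]$ is constant on each ambiguity set. Given $t\in[0,1]$, choose $j\ge1$ with $t\le x_j\le t+1/(k+1)$. The function $q(x)=(x-x_j)^+$ is either one of the given statistics or zero on $[0,1]$, and it satisfies \eqref{eq:certificate} with $\delta=1/(k+1)$ and $\eta=0$. \qed

\appendix

\section{Properties of the function $\Gamma$}

\begin{proof}[Proof of Lemma \ref{lem:Gamma}]
With $\delta=u-t$, we have
\[
\int_t^u\sqrt{\frac{u-x}{x-t}}\dd x=\frac{\pi\delta}2.
\]
Since $x(1-x)\le1/4$, it follows that $I(t,u)\ge\pi\delta$, which gives the upper bound in \eqref{eq:sandwich}. On a window centered at $1/2$ we have $x(1-x)\ge(1-\delta^2)/4$, and so $I(t,u)\le\pi\delta/\sqrt{1-\delta^2}$. Taking $\delta=c/\sqrt{\pi^2+c^2}$ gives the lower bound.

Monotonicity of $\Gamma$ is immediate from its definition. For $0<\lambda\le1$ and $x\ge t$, we have $t+\lambda\delta-x\le\lambda(t+\delta-x)$. Hence $I(t,t+\lambda\delta)\le\sqrt\lambda\,I(t,t+\delta)$, and therefore
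\[
\lambda\,\Gamma(c)\le\Gamma(\sqrt\lambda\,c)\le\Gamma(c)\qquad\text{for all }c>0.
\]
This implies continuity.
\end{proof}

\section{The potential of a window}

\begin{proof}[Proof of Lemma \ref{lem:potential}]
The rational function $r(z)=(z-t)(z-u)/(z(z-1))$ has degree two. It takes every negative value both on $(0,t)$ and on $(u,1)$. So it takes these values nowhere else, and $r'>0$ on $(0,t)$ while $r'<0$ on $(u,1)$. In particular, $r$ avoids $(-\infty,0]$ on $\mathbb C\setminus S$, and its principal square root $R$ satisfies (a).

For (b), define
\[
F(z)=\frac{R(z)}{z-t},\qquad\rho(x)=\frac1\pi\sqrt{\frac{x-u}{x(1-x)(x-t)}}\quad\text{for $x$ in the interior of $S$}.
\]
By the signs of $r'$, the boundary value of $R$ from above is $\mathrm i\sqrt{|r|}$ on $(0,t)$ and $-\mathrm i\sqrt{|r|}$ on $(u,1)$. On both intervals, $F$ therefore has boundary value $-\mathrm i\pi\rho$ from above and $\mathrm i\pi\rho$ from below. At the endpoints of $S$ it has at most inverse square root singularities, and $F(z)\sim1/z$ at infinity. Cauchy's formula, with contours shrinking onto $S$, gives
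\[
F(z)=\int_S\frac{\rho(y)}{z-y}\dd y.
\]
Multiplying by $z$ and letting $z\to\infty$ shows that $\rho$ is a probability density.

The potential $U$ is harmonic off $S$. It is continuous on $\mathbb C$ by H\"older's inequality, because $\rho\in L^{3/2}(S)$ and $z\mapsto\ln|z-\cdot|$ is continuous into $L^3(S)$. Choose $C_0$ so that $U(0)=0$. In the upper half-plane, the horizontal derivative of $U$ is $\operatorname{Re}F$. We integrate along horizontal lines and let these approach the real axis. Dominated convergence gives
\[
U(v)=\int_0^v\operatorname{Re}F(x+\mathrm i0)\dd x\qquad\text{for }0\le v\le1.
\]
The integrand vanishes in the interior of $S$ and equals the integrand of \eqref{eq:U} on $(t,u)$. This proves (b).
\end{proof}

\end{document}
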